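\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sst}{S_{\mathrm{st}}}
\newcommand{\Smax}{S_{\max}}

\title{From one pair of units to exact capacity:\\
a short proof for on-centre off-surround networks\\
with uniform inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
On-centre off-surround networks store items as self-sustaining units that compete through inhibition. For the output function $x/(1+x)$ above threshold, with uniform inhibition and no input or noise, \citet{PS2026} found all strictly linearly stable memory states, and hence the exact capacity. We give a simpler, self-contained proof. In the coordinates $\ln(1+x)$ the Jacobian of the active units is symmetric. If two active units have different outputs $y_i$ and $y_j$ at an equilibrium, its quadratic form on the vector $e_i-e_j$ equals $\alpha(y_i-y_j)^2$, where $\alpha>0$ is the self-excitation, so the equilibrium is unstable. This one square replaces a classification of activation levels, eigenvalue interlacing and a determinant calculation. The same coordinates give their energy theorem, for any symmetric weights and constant input, by the chain rule. We also settle the borderline case that linearisation leaves open: a state of two or more items exactly at the capacity bound is not Lyapunov stable.
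\end{abstract}

\section{Introduction}\label{sec:intro}

Working memory retains only a few items at once. Recurrent networks offer a simple reason: an item persists because its unit excites itself, and it is lost when the other stored items inhibit it too strongly. On-centre off-surround (OCOS) networks, which descend from \citet{Grossberg1973}, contain just these two ingredients. The version considered here goes back at least to \citet{UsherCohen1999}, and has since been applied to enumeration \citep{Sengupta2014} and to interference at high load \citep{EndressSzabo2020}.

Finding the capacity of such a network involves two questions. The first is when a state with $S$ equally active units is stable. Symmetry makes this a short calculation, and \citet{Sengupta2024} obtained the criterion from the decay of differences between units. The second is whether the network could do better by holding its items at unequal levels. \citet{PS2026} showed that under uniform inhibition it cannot. They first reduce stability to a test on the Hessian of an energy (their Theorem~1), then apply the test to equal states (Theorem~2), and finally exclude unequal states (Proposition~2). The last step carries most of the difficulty. Their proof of it, the only one known to us, analyses the spectrum and determinant of the Hessian over the whole active set.

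We show that any one unequal pair is enough, and make three contributions.
\begin{enumerate}[leftmargin=*]
\item \textbf{A two-unit proof of the capacity theorem} for uniform inhibition and zero input (Theorem~\ref{thm:capacity}). It covers both Theorem~2 and Proposition~2 of \citet{PS2026}, uses no energy function, and adds a lower bound on the rate at which unequal states break up.
\item \textbf{A direct derivation of their energy theorem} for symmetric weights and constant input (Theorem~\ref{thm:energy}), from the same change of variables.
\item \textbf{A decision on the borderline case} of the capacity theorem (Proposition~\ref{prop:border}). This supplement is not needed for either theorem.
\end{enumerate}

Several ingredients are inherited. The energy is that of \citet{CohenGrossberg1983} and \citet{Hopfield1984}. Symmetric networks are known to be gradient flows in a diagonal metric \citep[see][]{Cessac2007,Halder2019}, and \citet{HessMorris2025} note that a change of coordinates makes them ordinary gradient flows. Detecting instability on a subset of the active units is the idea behind the forbidden sets of \citet{Hahnloser2003}. Our addition is the observation that, for this output function, the test on two units at different levels reduces to a perfect square.

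\section{Model}\label{sec:model}

\subsection{The network}

We consider $N$ units with leak $\lambda>0$, symmetric weights $W$ and constant inputs $I_i$ (which include any tonic inhibition):
\begin{equation}\label{eq:model}
\dot x_i=-\lambda x_i+\sum_jW_{ij}y_j+I_i,\qquad
y_j=F(x_j),\qquad F(x)=\frac{x^+}{1+x^+},
\end{equation}
where $x^+=\max(x,0)$. A unit is \emph{active} if $x_i>0$ and \emph{at threshold} if $x_i=0$, and $\A$ denotes the set of active units. The \emph{uniform OCOS network} is the case
\begin{equation}\label{eq:uniform}
W_{ii}=\alpha>0,\qquad W_{ij}=-\beta<0\quad(i\ne j),\qquad I=0 .
\end{equation}

An equilibrium with no unit at threshold is called \emph{stable} if all eigenvalues of its Jacobian have negative real part, and \emph{linearly unstable} if one has positive real part. By the principle of linearised stability, the former implies local exponential stability and the latter rules out Lyapunov stability.

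\subsection{Logarithmic coordinates}\label{sec:coords}

Put
\[
u_i=1+x_i^+,\qquad r_i=\ln u_i,\qquad\text{so that}\qquad y_i=1-\frac1{u_i}=1-e^{-r_i}.
\]
For an active unit, $dx_i/dr_i=u_i$ and $dy_i/dr_i=1/u_i$, and \eqref{eq:model} becomes
\begin{equation}\label{eq:log}
\dot r_i=\frac{-\lambda x_i+\sum_jW_{ij}y_j+I_i}{u_i}.
\end{equation}
Near an equilibrium with no unit at threshold, the inactive units have zero output. They therefore contribute one eigenvalue $-\lambda$ each, and the remaining eigenvalues are those of the closed system \eqref{eq:log} on $\A$. The numerator in \eqref{eq:log} vanishes at the equilibrium, so only the numerator needs differentiating. The Jacobian of the active units is thus the \emph{symmetric} matrix
\begin{equation}\label{eq:M}
M_{ij}=\frac{W_{ij}}{u_iu_j}-\lambda\delta_{ij},\qquad i,j\in\A .
\end{equation}
Its eigenvalues are real, and the largest is the maximum of $v^\top Mv/v^\top v$ over $v\ne0$. We need no other result from matrix theory.

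\section{Theory of stability and capacity}\label{sec:theory}

We state the result for general symmetric weights first and then turn to uniform inhibition. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Energy and the Hessian test}

The Cohen--Grossberg energy of \eqref{eq:model} is
\begin{equation}\label{eq:energy}
\E=\sum_i\big[\lambda(r_i-y_i)-I_iy_i\big]-\tfrac12\sum_{i,j}W_{ij}y_iy_j .
\end{equation}
Here $r_i-y_i$ is the function written $\Phi(x_i)$ by \citet{PS2026}: it equals $\ln(1+x_i)+(1+x_i)^{-1}-1$ for an active unit and zero otherwise.

\begin{theorem}[Energy and Hessian test; \citealp{PS2026}]\label{thm:energy}
Consider \eqref{eq:model} with $W$ symmetric and $I$ constant.
\begin{enumerate}[label=(\alph*)]
\item Every solution satisfies $\dot\E=-\sum_iF'(x_i)\dot x_i^{\,2}\le0$. At instants when a unit is at threshold, the derivatives are read as one-sided.
\item At an equilibrium with no unit at threshold, the Jacobian has real spectrum, and the Hessian of $\E$ with respect to the active outputs $y_i$ is
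\[
H_{ij}=\lambda(1+x_i)^2\delta_{ij}-W_{ij},\qquad i,j\in\A .
\]
The equilibrium is stable if $H$ is positive definite, and linearly unstable if $H$ has a negative eigenvalue. In the remaining case $H$ is singular and the largest eigenvalue of the Jacobian is zero, so linearisation gives no verdict.
\end{enumerate}
\end{theorem}

Both parts express one fact: equation \eqref{eq:log} is $\dot r_i=-\partial\E/\partial r_i$.

\subsection{Memory states and capacity}

\begin{theorem}[Exact capacity; \citealp{PS2026}]\label{thm:capacity}
Consider the uniform OCOS network \eqref{eq:uniform}. Choose any $S$ units, $1\le S\le N$, and write $A_S=\alpha-(S-1)\beta$.
\begin{enumerate}[label=(\alph*)]
\item An equilibrium with exactly these units active, all at one level, exists if and only if $A_S>\lambda$, or equivalently $S<\Smax:=1+(\alpha-\lambda)/\beta$. In this \emph{$S$-item state} the active units have activation $x_S=A_S/\lambda-1$ and output $y_S=1-\lambda/A_S$, and the others rest at $-\beta Sy_S/\lambda$.
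\item The Jacobian of its active units has the eigenvalues
\[
\mu_\parallel=\frac{\lambda^2}{A_S}-\lambda\quad\text{(once)},\qquad
\mu_\perp=\frac{\lambda^2(\alpha+\beta)}{A_S^2}-\lambda\quad\text{($S-1$ times)}.
\]
\item When it exists, the $S$-item state is stable if and only if $S=1$ or $A_S^2>\lambda(\alpha+\beta)$. For $S\ge2$, existence and stability together are equivalent to each of
\begin{align}
S&<\Sst:=1+\frac{\alpha-\sqrt{\lambda(\alpha+\beta)}}{\beta},\label{eq:Sst}\\
\alpha&>\alpha_S(\beta):=(S-1)\beta+\tfrac12\Big(\lambda+\sqrt{\lambda^2+4\lambda S\beta}\Big).\label{eq:alphaS}
\end{align}
Moreover, $\Sst<\Smax$ exactly when $\alpha+\beta>\lambda$, and hence whenever any $S$-item state exists.
\item Every equilibrium with two active units $i,j$ at different levels is linearly unstable. Its Jacobian has an eigenvalue of at least $\tfrac12\alpha(y_i-y_j)^2$.
\end{enumerate}
Consequently, if $\alpha>\lambda$, the largest number of active units in any stable equilibrium is
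\begin{equation}\label{eq:capacity}
\min\big\{N,\ \max(1,\lceil\Sst\rceil-1)\big\},
\end{equation}
and if $\alpha\le\lambda$, no stable equilibrium has an active unit.
\end{theorem}

The original statements leave two conditions implicit: that the network has enough units, and that $\alpha+\beta>\lambda$ when $\Sst$ is compared with $\Smax$. We have written both out. Part~(d) sharpens their Proposition~2, which asserts that unequal states are not stable.

The idea behind (d) is short. The gap between two active units grows at a rate $\mu_{ij}$ that depends on those two units alone, because the inhibition from all others cancels. A nonzero gap can persist only if $\mu_{ij}=0$. But the Rayleigh quotient of $M$ in the direction that raises one unit and lowers the other exceeds $\mu_{ij}$ by $\tfrac12\alpha(y_i-y_j)^2$.

A test on one unit at a time would not suffice. With $N=2$ and $(\lambda,\alpha,\beta)=(17,132,72)$, the point $x=(2,3)$ is an equilibrium, with outputs $(\tfrac23,\tfrac34)$ and
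\[
M=\begin{pmatrix}-7/3&-6\\-6&-35/4\end{pmatrix}.
\]
Each unit is stable while the other is held fixed. On the vector $(1,-1)$, however, the quadratic form is $\tfrac{11}{12}=132\,(\tfrac34-\tfrac23)^2>0$.

\subsection{At $\Sst$: the borderline state is unstable}

When $\Sst$ is an integer between 2 and $N$, the state with $\Sst$ items has $\mu_\perp=0$. \citet{PS2026} leave its nonlinear stability undecided. The same two-unit direction decides it.

\begin{proposition}[Borderline case]\label{prop:border}
In the uniform OCOS network \eqref{eq:uniform}, an $S$-item state with $S\ge2$ and $\mu_\perp=0$ is not Lyapunov stable. Hence an equilibrium of this network with at least one active unit is Lyapunov stable if and only if it is stable in the strict linear sense.
\end{proposition}

\noindent The capacity \eqref{eq:capacity} is therefore the same under either definition.

\section{Discussion}\label{sec:discussion}

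\subsection{What the two-unit argument removes}

To exclude unequal states, \citet{PS2026} take four steps. They show that all active units solve one quadratic equation, and so occupy at most two levels. They use eigenvalue interlacing for a rank-one update to show that a stable state has only one unit at the lower level. They then reduce definiteness to the sign of a determinant, which they evaluate by the rank-one determinant formula. Finally they derive a contradiction from an inequality involving the number of units at the upper level.

Of all this we keep only the relation $\lambda u_iu_j=\alpha+\beta$ between two unequal levels, which follows from subtracting two equations. The rest is replaced by the sum $M_{ii}+M_{jj}-2M_{ij}$. No units are counted, no cases are distinguished, and the other $N-2$ units never appear. Elsewhere the saving is more modest. Working with $M$ removes the passage between Hessian and Jacobian through Sylvester's law of inertia, and makes the capacity theorem independent of the energy theorem. The calculation for equal states is the usual one.

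\subsection{Limitations}

The perfect square relies on the identity $F(x_i)-F(x_j)=(x_i-x_j)/(u_iu_j)$ for active units, and we make no claim for other output functions. The cancellation of the remaining units relies on uniform inhibition. With distance-dependent inhibition or spreading excitation, Theorem~\ref{thm:energy} applies as long as the weights are symmetric, but our argument gives no capacity formula. All results concern the noise-free network.

\subsection{Conclusion}

In the uniform OCOS network, an equilibrium with several active units that fails to be stable already fails along a direction involving two of them. In logarithmic coordinates that direction is $e_i-e_j$, whether the state is unequal, overloaded or exactly at the bound.

\appendix
\section{Proofs}\label{app:proofs}

The two theorems use only Section~\ref{sec:model} and can be read in either order.

\subsection*{Theorem~\ref{thm:energy}}

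\emph{(a)} With $y_i=1-e^{-r_i}$, the energy \eqref{eq:energy} is an analytic function of $r\in\mathbb R^N$. If $x_i\ge0$, the symmetry of $W$ gives
\begin{equation}\label{eq:grad}
\frac{\partial\E}{\partial r_i}=\lambda-\frac{\lambda+I_i+\sum_jW_{ij}y_j}{u_i}=-\frac{\dot x_i}{u_i}.
\end{equation}
Each unit has either $\dot r_i=0$, or $x_i\ge0$ and $\dot r_i=\dot x_i/u_i$; at threshold this holds for each one-sided derivative. The chain rule now gives $\dot\E=-\sum_i\dot r_i^{\,2}$. This is the claim, since $F'(x_i)$ is $u_i^{-2}$ above threshold and $0$ below it.

\emph{(b)} By \eqref{eq:grad}, the active units obey $\dot r=-\nabla\E$, so the Hessian of $\E$ in these coordinates is $-M$. At a critical point a Hessian transforms as a quadratic form, and $dr_i/dy_i=u_i$. The Hessian in the outputs is therefore $-u_iu_jM_{ij}=H_{ij}$. Thus $v^\top Hv=-w^\top Mw$ with $w_i=u_iv_i$, and the largest eigenvalue of $M$ is negative, zero or positive according as the smallest eigenvalue of $H$ is positive, zero or negative. The spectrum of $M$ is real, and the other eigenvalues of the Jacobian equal $-\lambda$. \qed

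\subsection*{Theorem~\ref{thm:capacity}}

At an equilibrium with an active unit, each inactive unit $l$ has $\lambda x_l=-\beta\sum_ky_k<0$. So no unit is at threshold, and \eqref{eq:M} applies. We begin with the unequal states.

\emph{(d)} For distinct active units $i,j$ put $\mu_{ij}=(\alpha+\beta)/(u_iu_j)-\lambda$, and note that
\[
y_i-y_j=\frac1{u_j}-\frac1{u_i}=\frac{x_i-x_j}{u_iu_j}.
\]
Subtracting their two equations in \eqref{eq:model} gives
\[
0=\dot x_i-\dot x_j=(\alpha+\beta)(y_i-y_j)-\lambda(x_i-x_j)=\mu_{ij}\,(x_i-x_j).
\]
For the difference $v=e_i-e_j$ of their coordinate vectors, \eqref{eq:M} gives
\[
v^\top Mv=\frac{\alpha}{u_i^2}+\frac{\alpha}{u_j^2}+\frac{2\beta}{u_iu_j}-2\lambda=2\mu_{ij}+\alpha(y_i-y_j)^2 .
\]
If $x_i\ne x_j$, then $\mu_{ij}=0$. Since $v^\top v=2$, the largest eigenvalue of $M$ is at least $\tfrac12\alpha(y_i-y_j)^2>0$.

\emph{(a)} A common level $x>0$ solves the equilibrium equation $\lambda x=A_Sx/(1+x)$ exactly when $1+x=A_S/\lambda$. Such a level exists if and only if $A_S>\lambda$, and the remaining equations then give $x_l=-\beta Sy_S/\lambda<0$.

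\emph{(b)} Here $M=(\lambda/A_S)^2W_{\A\A}-\lambda\,\mathrm{Id}$. The block $W_{\A\A}$ multiplies constant vectors by $A_S$ and vectors with zero sum by $\alpha+\beta$.

\emph{(c)} Existence gives $\mu_\parallel<0$, and $\mu_\perp<0$ means $A_S^2>\lambda(\alpha+\beta)$. This proves the first claim. Because $\alpha+\beta=A_S+S\beta$, the last inequality can also be written $A_S(A_S-\lambda)>\lambda S\beta$, which for $A_S>0$ already forces existence. So for $S\ge2$ the state exists and is stable exactly when $A_S>0$ and this inequality holds. Taking square roots in the first form gives \eqref{eq:Sst}, and solving the second for $A_S$ gives \eqref{eq:alphaS}. Lastly, $\beta(\Smax-\Sst)=\sqrt{\lambda(\alpha+\beta)}-\lambda$.

By (d), every stable equilibrium with an active unit is an $S$-item state. The statement about capacity now follows from (a) and (c), as $A_S\le A_1=\alpha$. \qed

\subsection*{Proposition~\ref{prop:border}}

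We use the following theorem of \citet{AbsilKurdyka2006}: if $f$ is real analytic near a critical point, that point is Lyapunov stable for $\dot r=-\nabla f(r)$ if and only if it is a local minimum of $f$.

Let $u=A_S/\lambda$, so that $\mu_\perp=0$ reads $\lambda u^2=\alpha+\beta$. Choose two active units and move $r$ by $s(e_i-e_j)$, with $s\ne0$ small. Their outputs change by $a=(1-e^{-s})/u$ and $b=(1-e^{s})/u$, and
\[
a+b=u\,ab=\frac{2(1-\cosh s)}{u}\ne0 .
\]
The term $\lambda\sum_kr_k$ of \eqref{eq:energy} does not change. The rest is quadratic in $y$, and at the equilibrium its derivative with respect to an active output $y_k$ is $-\lambda-\sum_mW_{km}y_m=-\lambda u$. The energy therefore changes by exactly
\[
-\lambda u(a+b)-\tfrac12\alpha(a^2+b^2)+\beta ab
=(\alpha+\beta-\lambda u^2)\,ab-\tfrac12\alpha(a+b)^2
=-\tfrac12\alpha(a+b)^2<0 .
\]
So the state is not a local minimum of $\E$ in the active coordinates, and it is not Lyapunov stable for their gradient flow. If it were Lyapunov stable for the full network, nearby solutions would keep the same active set and follow that flow by \eqref{eq:grad}, a contradiction.

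By Theorem~\ref{thm:capacity}, every other equilibrium with an active unit is either stable or linearly unstable, which gives the second claim. \qed

\begin{thebibliography}{99}\small

\bibitem[Absil and Kurdyka(2006)]{AbsilKurdyka2006}
Absil, P.-A. and Kurdyka, K. (2006). On the stable equilibrium points of gradient systems. \emph{Systems \& Control Letters}, 55(7), 573--577.

\bibitem[Cessac and Samuelides(2007)]{Cessac2007}
Cessac, B. and Samuelides, M. (2007). From neuron to neural networks dynamics. \emph{European Physical Journal Special Topics}, 142, 7--88. arXiv:nlin/0609038.

\bibitem[Cohen and Grossberg(1983)]{CohenGrossberg1983}
Cohen, M.~A. and Grossberg, S. (1983). Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. \emph{IEEE Transactions on Systems, Man, and Cybernetics}, 13(5), 815--826.

\bibitem[Endress and Szab\'o(2020)]{EndressSzabo2020}
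Endress, A.~D. and Szab\'o, S. (2020). Sequential presentation protects working memory from catastrophic interference. \emph{Cognitive Science}, 44(5), e12828.

\bibitem[Grossberg(1973)]{Grossberg1973}
Grossberg, S. (1973). Contour enhancement, short term memory, and constancies in reverberating neural networks. \emph{Studies in Applied Mathematics}, 52, 213--257.

\bibitem[Hahnloser et~al.(2003)]{Hahnloser2003}
Hahnloser, R.~H.~R., Seung, H.~S. and Slotine, J.-J. (2003). Permitted and forbidden sets in symmetric threshold-linear networks. \emph{Neural Computation}, 15(3), 621--638.

\bibitem[Halder et~al.(2019)]{Halder2019}
Halder, A., Caluya, K.~F., Travacca, B. and Moura, S.~J. (2019). Hopfield neural network flow: a geometric viewpoint. arXiv:1908.01270.

\bibitem[Hess and Morris(2025)]{HessMorris2025}
Hess, J. and Morris, Q. (2025). Associative memory and generative diffusion in the zero-noise limit. arXiv:2506.05178.

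\bibitem[Hopfield(1984)]{Hopfield1984}
Hopfield, J.~J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. \emph{Proceedings of the National Academy of Sciences}, 81, 3088--3092.

\bibitem[Prasannah and Sengupta(2026)]{PS2026}
Prasannah, P. and Sengupta, R. (2026). From local competition to bump attractors: how excitation width sets capacity, interference and updating in recurrent models of visual working memory. arXiv preprint, November 2026.

\bibitem[Sengupta et~al.(2014)]{Sengupta2014}
Sengupta, R., Surampudi, B.~R. and Melcher, D. (2014). A visual sense of number emerges from the dynamics of a recurrent on-center off-surround neural network. \emph{Brain Research}, 1582, 114--124.

\bibitem[Sengupta et~al.(2024)]{Sengupta2024}
Sengupta, R., Bapiraju, S. and Pattanayak, A. (2024). Exploring emergent properties of recurrent neural networks using a novel energy function formalism. In \emph{Machine Learning, Optimization, and Data Science}. Springer. Cited as described by \citet{PS2026}.

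\bibitem[Usher and Cohen(1999)]{UsherCohen1999}
Usher, M. and Cohen, J.~D. (1999). Short term memory and selection processes in a frontal-lobe model. In \emph{Connectionist Models in Cognitive Neuroscience}, 78--91. Springer.

\end{thebibliography}

\end{document}
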